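# A Sharp Distribution-Dependent Analysis of Meta-Learning with Unknown Task Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian meta linear regression with a fixed design, Konobeev, Kuzborskij and Szepesvári determined the optimal excess transfer risk within a factor of $16\sqrt e$, assuming that the task covariance and the noise variance are known. We remove both the factor and the assumption. For any test input, we identify the optimal expected excess risk up to a factor $1+o(1)$, together with the distribution of the excess risk. The lower bounds hold for all predictors, and a polynomial-time predictor attains them. The bounds are non-asymptotic, have absolute constants, and allow heterogeneous designs with fewer examples per task than dimensions, provided that no task has high leverage. For balanced isotropic designs in dimension $d$, they apply once the number of tasks exceeds $d$ by logarithmic factors, which is optimal up to those factors. There the excess risk is about $d+2$ times its value under known structure.

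## 1 Introduction

A meta-learner in the framework of Baxter (2000) can extract two things from past tasks: where the tasks are centred, and how they vary. Errors in either affect its predictions on a new task. *How much transfer risk do these errors force, for a given environment, design and test input?*

To make the question concrete, consider weighted biased regularization on the $n$th task:
$$\min_\theta\ |Y_n-X_n\theta|^2+\sigma^2\|\theta-\hat\alpha\|_{\Sigma^{-1}}^2 .$$
Konobeev, Kuzborskij and Szepesvári (2021), henceforth KKS, take $\hat\alpha$ to be the maximum likelihood estimate of the task mean. They show that the expected risk at $x$ exceeds the Bayes risk by an explicit quantity $x^\top Mx$. Their main theorem says that no predictor has worst-case excess below $x^\top Mx/(16\sqrt e)$, and it has a high-probability counterpart. Their method needs the task covariance $\Sigma$ and the noise variance $\sigma^2$. When these are unknown, they propose an EM procedure without guarantees.

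The closest work on unknown structure concerns linear mixed models. Kackar and Harville (1984), Prasad and Rao (1990), and Das, Jiang and Rao (2004) expand the mean squared error of particular plug-in predictors, with the number of variance parameters held fixed. The term $x^\top Nx$ below is their correction for estimating those parameters. For identical full-rank designs, explicit risk formulas and oracle inequalities are available (Efron and Morris, 1972; Matsuda, 2022). You (2026) obtains regret of order $1/n$ for Gaussian empirical Bayes. In growing dimension, Jin, Balasubramanian and Paul (2024) show that ridge regression with an estimated covariance has the oracle's limiting risk. Without sparsity, they need $d^2/n\to0$ and a positive fraction of tasks with more than $d$ examples. The lower bounds of Lucas et al. (2021) and Tripuraneni et al. (2021) give worst-case rates. To our knowledge, no earlier result gives matching finite-sample bounds with the sharp constant at a given test input.

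**Our contributions.** We define an explicit random variable $V$ with mean $x^\top(M+N)x$. We show that the optimal excess risk is approximately distributed as $V\chi^2$, where $\chi$ is an independent standard normal. Theorem 4.1 proves that no predictor does better near a given environment, in expectation or in tail probability. Theorem 4.2 attains both bounds without knowing $(\alpha,\Sigma,\sigma^2)$. Up to logarithms, the errors depend only on leverage-type quantities and on the rank of a single task. In particular, the results can apply when unknown parameters far outnumber tasks.

## 2 Setup

For $i=1,\dots,n$, the inputs $X_i\in\mathbb R^{m_i\times d}$ are fixed, and independently across tasks
$$\theta_i\sim\mathcal N(\alpha,\Sigma),\qquad Y_i\mid\theta_i\sim\mathcal N(X_i\theta_i,\sigma^2I),\qquad \sigma^2>0 .$$
Given a fixed $x\ne0$, the learner predicts a fresh label $Y\sim\mathcal N(x^\top\theta_n,\sigma^2)$ by $\hat Y$. Its transfer risk is $\mathcal L(x)=\mathbb E[(Y-\hat Y)^2\mid\mathcal D]$, where $\mathcal D$ contains the data and any internal randomness.

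We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_A^2=v^\top Av$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change between occurrences.

Let $\mathbb S$ be the space of matrices $H=\operatorname{diag}(\Delta,\delta)$, with $\Delta$ symmetric $d\times d$ and $\delta\in\mathbb R$. The *task structure* is $S=\operatorname{diag}(\Sigma,\sigma^2)$, and an environment is a pair $(\alpha,S)$. Put
$$K_i(H)=X_i\Delta X_i^\top+\delta I,\qquad K_i=K_i(S),\qquad G=\sum_iX_i^\top K_i^{-1}X_i .$$
Then $Y_i\sim\mathcal N(X_i\alpha,K_i)$. The Fisher information of task $i$ is the quadratic form
$$\mathcal I_i(u,H)=\|X_iu\|^2_{K_i^{-1}}+\tfrac12\|K_i^{-1/2}K_i(H)K_i^{-1/2}\|_F^2$$
on $\mathbb R^d\times\mathbb S$. We assume that $\mathcal I=\sum_i\mathcal I_i$ is positive definite, which means that the design identifies the environment.

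The maps $K_i(\cdot)$ preserve the semidefinite order. Hence replacing $S$ by $S'$ with $(1-\epsilon)S\preceq S'\preceq(1+\epsilon)S$ and $\epsilon\le1/2$ multiplies each $\mathcal I_i$ by a factor between $(1+\epsilon)^{-2}$ and $(1-\epsilon)^{-2}$.

## 3 Plug-In Predictors

### 3.1 Known Task Structure

Let $b=K_n^{-1}X_n\Sigma x$, $q=x-X_n^\top b$ and $e=Y_n-X_n\alpha$. Note that $\sigma^2b=X_n\Sigma q$. By Gaussian conditioning, the Bayes prediction is
$$\mu=\mu(\alpha,S)=x^\top\alpha+b^\top e .$$
With $\mathcal T=\Sigma-\Sigma X_n^\top K_n^{-1}X_n\Sigma$, the *excess risk* is
$$\mathcal R(x):=\mathcal L(x)-x^\top\mathcal Tx-\sigma^2=(\hat Y-\mu)^2 .$$
The matrix $M$ of KKS satisfies $x^\top Mx=q^\top G^{-1}q$. For known $S$, their constant can be removed by the classical flat-prior argument, for which we claim no novelty.

**Proposition 3.1.** *For every $S$, every predictor and every $y>0$,*
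$$\sup_\alpha\mathbb E\mathcal R(x)\ge x^\top Mx,\qquad \sup_\alpha\mathbb P(\mathcal R(x)>y)\ge\mathbb P(x^\top Mx\,\chi^2>y).$$

*Proof.* Under the prior $\alpha\sim\mathcal N(0,\tau^2I)$, the posterior of $\mu=q^\top\alpha+b^\top Y_n$ is Gaussian with variance $q^\top(G+\tau^{-2}I)^{-1}q$. Its mean is the optimal prediction for both criteria. Let $\tau\to\infty$. ∎

### 3.2 Sensitivity to the Task Structure

For $H=\operatorname{diag}(\Delta,\delta)$, define
$$g(H)=X_n\Delta x-K_n(H)b=X_n(\Delta-\delta\Sigma/\sigma^2)q .$$
The formula for $\mu(\cdot,S+H)$ makes sense whenever $K_n(S+H)$ is invertible. The corresponding vector $b'$ satisfies $K_n(S+H)(b'-b)=g(H)$. Therefore
$$\mu(\alpha+u,S+H)-\mu(\alpha,S)=q^\top u+g(H)^\top K_n(S+H)^{-1}(e-X_nu). \tag{1}$$
The differential of $\mu$ is thus $\dot\mu(u,H)=q^\top u+g(H)^\top K_n^{-1}e$.

Let $(0,E_a)$ range over an $\mathcal I$-orthonormal basis of $\{0\}\times\mathbb S$. Define
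$$V=\max_{(u,H)\neq0}\frac{\dot\mu(u,H)^2}{\mathcal I(u,H)}=x^\top Mx+\sum_a\big(g(E_a)^\top K_n^{-1}e\big)^2,$$
$$x^\top Nx=\sum_a\|g(E_a)\|^2_{K_n^{-1}} .$$
Since $g$ is linear in $x$, this defines a positive semidefinite matrix $N$, and $\mathbb EV=x^\top(M+N)x$.

## 4 Problem-Dependent Bounds

Three quantities control the accuracy of our bounds.

- The *rank* is $r=1+\max_i\operatorname{rank}X_i$.
- The *leverage* $h$ is the least number such that $\mathcal I_i\le h\mathcal I$ for all $i$, at every structure $S+tI$ with $t\ge0$. If each input matrix occurs at least $k$ times, then $h\le1/k$ for every $S$.
- For $\Sigma\succ0$, the *effective number of tasks* is $n_\star=\min_{H\ne0}\mathcal I(0,H)/\|S^{-1/2}HS^{-1/2}\|^2$.

**Theorem 4.1.** *Fix $x$ and an environment $(\alpha,S)$ with $\Sigma\succ0$. Let $0<\epsilon\le1/2$ satisfy*
$$r\max\{h,1/n_\star\}\le\epsilon^4 .$$
*There is a set $\mathcal E$ of environments $(\alpha',S')$, with $\|\alpha'-\alpha\|_G\le1/\epsilon$ and $(1-\epsilon)S\preceq S'\preceq(1+\epsilon)S$, such that every predictor satisfies*
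$$\sup_{\mathcal E}\mathbb E\mathcal R(x)\ge(1-C\epsilon)\,x^\top(M+N)x$$
*and, for every $y>0$,*
$$\sup_{\mathcal E}\mathbb P(\mathcal R(x)>y)\ge\mathbb P(V\chi^2>y)-C\epsilon^{1/5}.$$
*Evaluating $x^\top(M+N)x$ at any member of $\mathcal E$ changes it by a factor $1\pm C\epsilon$. Doing so for $\mathbb P(V\chi^2>y)$ changes it by at most $C\epsilon^{1/5}$.*

*Proof.* See Appendix B. ∎

The matching predictor needs a crude bound $B$ on the scale of the problem, which enters only logarithmically.

**Theorem 4.2.** *Let $B\ge\max\{2,n,d,\max_i\|X_i\|^2\}$ and $0<\epsilon\le1/40$. Consider any environment, with $\Sigma$ possibly singular, such that $S\preceq BI$, $\sigma^2\ge1/B$ and*
$$h\,(r+\ln B)\ln B\le c_0\epsilon^3. \tag{2}$$
*For every $x\neq 0$ and $y>0$, Algorithm 1 with inputs $B,\epsilon$ satisfies*
$$\mathbb E\mathcal R(x)\le(1+C\epsilon)\,x^\top(M+N)x,$$
$$\mathbb P(\mathcal R(x)>y)\le\mathbb P(V\chi^2>y)+C\epsilon^{1/5}.$$

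*Proof.* See Appendix C. ∎

On $\mathcal E$, the quantities $h$ and $B$ change by at most constant factors. So whenever $r/n_\star\to0$ and $h(r+\ln B)\ln B\to0$, the locally optimal expected transfer risk is
$$\sigma^2+x^\top\mathcal Tx+(1+o(1))\,x^\top(M+N)x .$$
This holds uniformly in the dimension, the design and $x$. In particular, $x$ need not lie in the span of the target's inputs.

### 4.1 Interpretation of the Results

Both corollaries are proved in Appendix D. The first concerns the isotropic inputs studied by KKS.

**Corollary 4.3.** *Suppose that $m_i=m>d$ and $X_i^\top X_i=\frac mdI$ for all $i$. Let $\lambda=m\lambda_{\min}(\Sigma)/(d\sigma^2)>0$. Then $h=1/n$, $n_\star\ge\frac n4\big(\frac\lambda{1+\lambda}\big)^2$, and*
$$x^\top(M+N)x=\Big(d+2+\frac2{m-d}\Big)x^\top Mx .$$
*Least squares on the target task alone has expected excess risk $n\,x^\top Mx$.*

Thus the known-structure bound misses a factor of order $d$. For $\lambda$ bounded below, our bounds match once $n\gg(d+\ln B)\ln B$. A condition of order $n\gtrsim d$ is necessary: for $n\ll d$, ignoring the past tasks beats the formula.

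The second corollary allows $m_i\ll d$.

**Corollary 4.4.** *Suppose that each task measures $s\ge2$ coordinates of its parameter, each twice, and that every pair of coordinates is measured together by at least $k$ tasks. If $S$ has condition number $\kappa$, then $r=s+1$ and $\max\{h,1/n_\star\}\le C\kappa^2/k$.*

Evenly spread measurements have $k\asymp ns^2/d^2$. For bounded $\kappa$, the bounds then match once the total sample size $2ns$ is much larger than $d^2\ln^2B$. Up to logarithms, this is the number of unknown parameters.

### 4.2 Proof Sketches

For the lower bound, $\dot\mu$ depends on at most $r$ directions in the space of environments. We put a smooth prior on those directions and integrate by parts along a direction chosen from the target's data. Cauchy–Schwarz gives the bound in expectation, as in the van Trees inequality (Gill and Levit, 1995). A pointwise inequality, Lemma A.3, gives the bound in probability. This is a finite-sample analogue of Hájek's (1972) local minimax theorem. It needs only a one-dimensional normal approximation, which keeps the dimension out of the error.

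For the upper bound, weighted least squares is nearly efficient as soon as its weights approximate each $K_i^{-1}$. Finding such weights costs $r+\ln B$ in a union bound and does not require an accurate estimate of $\Sigma$ itself. We track $K_i(S+tI)$ while repeatedly halving $t$.

## 5 Learning with Unknown Task Structure

Given tasks $J$, weights $W_i\succ0$ and a centre $\alpha_0$, put $e_i=Y_i-X_i\alpha_0$ and define
$$\hat\alpha=\arg\min_u\sum_{i\in J}\|Y_i-X_iu\|_{W_i}^2,\qquad
\hat S=\arg\min_{H\in\mathbb S}\sum_{i\in J}\big\|W_i^{1/2}\big(e_ie_i^\top-K_i(H)\big)W_i^{1/2}\big\|_F^2. \tag{3}$$
Both are unconstrained linear least squares problems. The second is the scoring step of Anderson (1973). Using independent data for a last efficient step follows Le Cam's one-step method. The geometric schedule is in the spirit of the recursive preconditioning of Kamath et al. (2019).

**Algorithm 1.** Set $L=\lceil6\log_2B\rceil$ and $t_l=2^{-l}B^2$ for $0\le l\le L$.

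1. Assign each task $i<n$ independently to one batch. Each of $J_0,\dots,J_{L-1}$ has probability $\epsilon/L$, $J_L$ has probability $\epsilon$, and $J_{L+1}$ has probability $1-2\epsilon$.
2. Set $\hat S_0=0$. Compute $\hat\alpha_0$ by (3) on $J_0$ with $W_i=K_i(t_0I)^{-1}$.
3. For $l=1,\dots,L+1$, compute $(\hat\alpha_l,\hat S_l)$ by (3) on $J_l$, with centre $\hat\alpha_{l-1}$ and weights $W_i=K_i(\hat S_{l-1}+t_{l-1}I)^{-1}$.
4. Let $\bar\alpha$ be ordinary least squares on all data, and let $\rho^2=x^\top(\sum_iX_i^\top X_i)^{-1}x$. Output $\tilde Y=\mu(\hat\alpha_{L+1},\hat S_{L+1})$, clipped to the interval $x^\top\bar\alpha\pm B^{13}\rho$.

If a required inverse does not exist, a weight is not positive definite, or a minimizer is not unique, output $x^\top\bar\alpha$. The algorithm solves $O(\log B)$ least squares problems.

## 6 Conclusions

When no task has high leverage and the structure is well identified, the optimal excess transfer risk behaves as $V\chi^2$ and is efficiently attainable. Several limitations remain. The upper bound covers singular $\Sigma$, but we do not prove its optimality there. The probability bounds have additive error, so they do not describe extreme tails. We do not know whether the logarithms in (2), or the supremum over $t$ in $h$, are needed. We also do not analyze EM.

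## A Gaussian Preliminaries

In Appendices A–C we rescale $x$ so that $\mathbb EV=1$.

A *Gaussian quadratic* is a variable $U=w^\top\xi+\frac12(\xi^\top P\xi-\operatorname{tr}P)$, with $\xi$ standard normal and $P$ symmetric. Its variance is $\varsigma^2=|w|^2+\frac12\|P\|_F^2$.

**Lemma A.1.** *For such $U$:*

1. *$\mathbb P\big(|U|>C(\varsigma\sqrt s+\|P\|s)\big)\le4e^{-s}$ for $s>0$, and $\|U\|_{L^4}\le C\varsigma$.*
2. *$|\mathbb Ef(U)-\mathbb Ef(\varsigma\chi)|\le2\|P\|$ for every 1-Lipschitz $f$.*

*Proof.* With probability at least $1-2e^{-s}$, we have $|\xi^\top P\xi-\operatorname{tr}P|\le2\|P\|_F\sqrt s+2\|P\|s$ (Boucheron et al., 2013, Example 2.12). Adding the Gaussian tail of $w^\top\xi$ gives the tail bound. Integrating it gives the moment bound, since $\|P\|\le\sqrt2\varsigma$.

For part 2, assume $\varsigma>0$. Stein's equation $\varsigma^2\phi'(u)-u\phi(u)=f(u)-\mathbb Ef(\varsigma\chi)$ has a solution with $|\phi'|\le1/\varsigma$ (Nourdin and Peccati, 2012, Section 3.5). Gaussian integration by parts gives $\mathbb E[U\phi(U)]=\mathbb E[\tau\phi'(U)]$, where $\tau=(w+P\xi/2)^\top(w+P\xi)$. Here $\mathbb E\tau=\varsigma^2$ and
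$$\operatorname{Var}\tau=\tfrac94|Pw|^2+\tfrac12\operatorname{tr}P^4\le\tfrac94\|P\|^2\varsigma^2 .$$
The difference in part 2 is at most $\mathbb E|\tau-\varsigma^2|/\varsigma$. ∎

**Lemma A.2.** *For $t>0$ and real $y$, we have $\mathbb P(V\le t^2)\le2t$ and $\mathbb P\big(\big|\sqrt V|\chi|-y\big|\le t\big)\le4\sqrt t$. Consequently, if $\|U-\sqrt V|\chi|\|_{L^2}\le C\sqrt\epsilon$, the distribution functions of $U$ and $\sqrt V|\chi|$ differ by at most $C\epsilon^{1/5}$.*

*Proof.* Write $V=\lambda_0+\sum_{j\ge1}\lambda_j\xi_j^2$, with nonnegative coefficients summing to one. Then
$$\mathbb Ee^{-sV}=e^{-s\lambda_0}\prod_{j\ge1}(1+2s\lambda_j)^{-1/2}\le(1+2s)^{-1/2}.$$
Markov's inequality with $s=t^{-2}$ gives the first claim. For the second, discard $\{V\le t\}$ and use that the density of $|\chi|$ is at most one. The last follows from Chebyshev's inequality with $t=\epsilon^{2/5}$. ∎

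**Lemma A.3.** *For $y>0$, let $\psi_y'(w)=e^{(w^2-y^2)/2}\mathbf 1\{|w|\le y\}$ and $\psi_y(w)=\int_0^w\psi_y'$. There is a 2-Lipschitz function $\Phi_y$ with $\mathbb E\Phi_y(\chi)=\mathbb P(|\chi|\le y)$ such that, for all real $w,\lambda$,*
$$\mathbf 1\{|w|\le y\}\le\Phi_y(\lambda)+\psi_y'(w)-\lambda\psi_y(w).$$

*Proof.* The function $w\mapsto\mathbf 1\{|w|\le y\}-\psi_y'(w)+\lambda\psi_y(w)$ is continuous and piecewise smooth, with derivative $(\lambda-w)\psi_y'(w)$. It is therefore maximized at $w=\lambda$. Let $\Phi_y(\lambda)$ be the maximum. Stein's identity $\mathbb E\psi_y'(\chi)=\mathbb E[\chi\psi_y(\chi)]$ gives its mean. Finally, $\Phi_y$ is a supremum of affine functions whose slopes satisfy
$$|\psi_y|\le\int_0^ye^{-y(y-t)/2}\,dt\le\min\{y,2/y\}\le2 .\qquad∎$$

## B Proof of the Lower Bounds

**The environments.** The range of $X_n$ is invariant under every $K_n(H)$. Hence the linear map $(u,H)\mapsto(q^\top u,K_n^{-1/2}g(H))$ takes values in $\mathbb R\times\operatorname{range}X_n$ and has rank $k\le r$.

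Choose an $\mathcal I$-orthonormal basis $(u_a,H_a)$ of right singular vectors of this map. Their images $(\gamma_a,\beta_a)$ are orthogonal, vanish for $a>k$, and satisfy $\sum_a(\gamma_a^2+|\beta_a|^2)=\mathbb EV=1$.

Index environments by $(\alpha,S)+\sum_a\eta_a(u_a,H_a)$. Let $\mathcal E$ consist of those with $|\eta_a|\le1/\epsilon$ for $a\le k$ and $\eta_a=0$ otherwise. The map above is a direct sum of a map in $u$, of rank one, and a map in $H$. We can therefore choose each basis vector in one summand, so that exactly one of the first $k$ moves $\alpha$. This gives $\|\alpha'-\alpha\|_G\le1/\epsilon$. Also $|\eta|^2\le r/\epsilon^2\le\epsilon^2n_\star$, so $(1-\epsilon)S\preceq S'\preceq(1+\epsilon)S$.

**The gradient of the Bayes prediction.** Define
$$z=K_n^{-1/2}(Y_n-X_n\alpha),\qquad w_a=K_n^{-1/2}X_nu_a,\qquad A_a=K_n^{-1/2}K_n(H_a)K_n^{-1/2}.$$
Let $w,A,\beta$ be the combinations of $w_a,A_a,\beta_a$ with coefficients $\eta_a$. For every coefficient vector $\eta$,
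$$|w|^2+\tfrac12\|A\|_F^2\le h|\eta|^2. \tag{4}$$
On $\mathcal E$ we have $|w|\le\epsilon$ and $\|A\|\le\epsilon$. Orthogonality gives $|\beta|\le1/\epsilon$. Thus $c=(I+A)^{-1}\beta$ lies in $\operatorname{range}X_n$ and has $|c|\le2/\epsilon$.

Under environment $\eta$, we can write $z=w+(I+A)^{1/2}\xi$ with $\xi$ standard normal. By (1), the Bayes prediction is $\mu_\eta=\mu_0+\sum_a\eta_a\gamma_a+c^\top(z-w)$. Differentiating at fixed data gives, for every $a$,
$$\partial_a\mu_\eta=\gamma_a-c^\top w_a+\xi^\top(I+A)^{-1/2}(\beta_a-A_ac).$$
Regard $c$ as a fixed vector and let $o$ be a unit vector. By (4), the linear functionals $\eta\mapsto c^\top w$ and $\eta\mapsto o^\top Ac$ have squared norms at most $h|c|^2$ and $2h|c|^2$. Summing over an orthonormal basis of $\operatorname{range}X_n$ yields
$$\sum_a(c^\top w_a)^2+\sum_a|A_ac|^2\le3hr|c|^2\le12\epsilon^2 .$$

Put $v_a=\gamma_a+\beta_a^\top z$ and $v_a^0=\gamma_a+\beta_a^\top\xi$. The vector $v$ is a nonzero function of $Y_n$ alone, supported on the first $k$ coordinates. The variable $|v^0|^2$ has the law of $V$. The preceding bounds give, at every environment in $\mathcal E$,
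$$\mathbb E|\nabla\mu_\eta-v^0|^2+\mathbb E|v-v^0|^2\le C\epsilon^2. \tag{5}$$
The information at $\eta$ is $(1\pm C\epsilon)\mathcal I$, so the value of $\sqrt V$ at $\eta$ is $(1\pm C\epsilon)|\nabla\mu_\eta|$. Together with (5) and Lemma A.2, this proves the last two sentences of the theorem.

**The score.** Give $\eta_1,\dots,\eta_k$ independent priors with density $\epsilon\cos^2(\pi\epsilon t/2)$ on $[-1/\epsilon,1/\epsilon]$. Their scores $\zeta_a$ satisfy $\mathbb E\zeta_a^2=\pi^2\epsilon^2$. From now on, expectations include this prior.

Write the joint log density as $\ell=\ell_{\rm prior}+\ell_n+\ell_{\rm past}$, with gradients taken in the first $k$ coordinates. Set
$$\Lambda=v^\top\nabla\ell/|v|,\qquad \Lambda_0=v^\top\nabla\ell_{\rm past}/|v| .$$
Conditioning on $\eta$ and using orthogonality,
$$\mathbb E(v^\top\zeta)^2\le C\sum_a(\gamma_a^2+|\beta_a|^2)\,\mathbb E\zeta_a^2\le C\epsilon^2 .$$
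Given $\eta$, each $\partial_a\ell_n$ is a Gaussian quadratic with variance at most $Ch$. Lemma A.1 and Minkowski's inequality give $\mathbb E|\nabla\ell_n|^4\le C(hr)^2$. Similarly, $\mathbb E|v|^4\le C$. Hence
$$\mathbb E\big[|v|^2(\Lambda-\Lambda_0)^2\big]\le C\epsilon^2. \tag{6}$$

Given $(\eta,Y_n)$, the variable $\Lambda_0$ is the score of the past tasks in a fixed direction of unit $\mathcal I$-norm. It is a Gaussian quadratic with variance $1\pm C\epsilon$. Its matrix $P$ is block diagonal, and each block has squared Frobenius norm equal to twice that task's information. Thus $\|P\|\le C\sqrt h\le C\epsilon$.

**The bound in expectation.** We may assume that the predictor has finite Bayes risk. Neither $\hat Y$ nor $v$ depends on $\eta$ at fixed data, and the prior vanishes on the boundary. Integration by parts and (5) give
$$\mathbb E\big[(\hat Y-\mu_\eta)|v|\Lambda\big]=\mathbb E[v^\top\nabla\mu_\eta]\ge1-C\epsilon .$$
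By (5), (6) and the variance of $\Lambda_0$, we have $\mathbb E[|v|^2\Lambda^2]\le1+C\epsilon$. Cauchy–Schwarz now gives $\mathbb E(\hat Y-\mu_\eta)^2\ge1-C\epsilon$.

**The bound in probability.** Put $W=(\hat Y-\mu_\eta)/|v|$ and $\mathcal A=\{|v|\ge\sqrt\epsilon\}$. By (5) and Lemma A.2, $\mathbb P(\mathcal A^c)\le C\sqrt\epsilon$.

Take $\psi,\Phi$ from Lemma A.3 with threshold $\sqrt y/|v|$. This threshold and $\mathcal A$ depend only on the data. Integration by parts therefore gives
$$\mathbb E[\mathbf 1_{\mathcal A}\Lambda\psi(W)]=\mathbb E\big[\mathbf 1_{\mathcal A}\psi'(W)\,v^\top\nabla\mu_\eta/|v|^2\big].$$
Since $0\le\psi'\le1$, it follows from (5) that
$$\mathbb E\big[\mathbf 1_{\mathcal A}(\psi'(W)-\Lambda\psi(W))\big]\le\epsilon^{-1/2}\,\mathbb E|v-\nabla\mu_\eta|\le C\sqrt\epsilon .$$
By (6), replacing $\Lambda$ by $\Lambda_0$ changes $\mathbb E[\mathbf 1_{\mathcal A}\Phi(\Lambda)]$ by at most $C\sqrt\epsilon$. By Lemma A.1, applied given $(\eta,Y_n)$, replacing $\Lambda_0$ by an independent $\chi$ costs at most $C\epsilon$. Lemma A.3, followed by (5) and Lemma A.2, now yields
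$$\mathbb P\big((\hat Y-\mu_\eta)^2\le y\big)\le\mathbb P(|v|^2\chi^2\le y)+C\sqrt\epsilon\le\mathbb P(V\chi^2\le y)+C\epsilon^{1/5}.$$
A supremum over $\mathcal E$ is at least the prior average, so Theorem 4.1 follows. ∎

## C Proof of the Upper Bounds

### C.1 One Round

Fix $t\ge0$, and let bars denote quantities evaluated at $S+tI$.

**Lemma C.1.** *Apply (3) with a fixed batch $J$, fixed weights and a fixed centre $\alpha+a$. Suppose that $\sum_{i\in J}\bar{\mathcal I}_i\ge f\bar{\mathcal I}$ for some $f>0$, and that for $i\in J$,*
$$(1-3\epsilon)\bar K_i\preceq W_i^{-1}\preceq(1+3\epsilon)\bar K_i,\qquad\|X_ia\|_{\bar K_i^{-1}}\le3\epsilon .$$
*Put $Z=\hat S-S-\operatorname{diag}(aa^\top,0)$. If a linear functional $\varphi$ satisfies $\varphi^2\le\kappa^2\bar{\mathcal I}$, then $\varphi(\hat\alpha-\alpha,Z)$ is a Gaussian quadratic with*
$$\varsigma^2\le(1+C\epsilon)\kappa^2/f,\qquad\|P\|\le C\kappa\sqrt h/f .$$
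*The condition on $a$ is unnecessary if $\varphi$ depends only on its first argument.*

*Proof.* Define
$$\mathcal J(u,H)=\sum_{i\in J}\Big(\|X_iu\|_{W_i}^2+\tfrac12\|W_i^{1/2}K_i(H)W_i^{1/2}\|_F^2\Big).$$
Then $\mathcal J\ge(1+3\epsilon)^{-2}f\bar{\mathcal I}$. Let $(u,H)$ represent $\varphi$ in the inner product of $\mathcal J$, so that $\omega:=\mathcal J(u,H)\le(1+3\epsilon)^2\kappa^2/f$. Put
$$y_i=W_i^{1/2}(Y_i-X_i\alpha),\qquad a_i=W_i^{1/2}X_ia,\qquad P_i=W_i^{1/2}K_i(H)W_i^{1/2}.$$
The normal equations of (3) give
$$\varphi(\hat\alpha-\alpha,Z)=\sum_{i\in J}\Big[(W_i^{1/2}X_iu-P_ia_i)^\top y_i+\tfrac12\big(y_i^\top P_iy_i-\mathbb E\,y_i^\top P_iy_i\big)\Big].$$
The $y_i$ are independent centred Gaussians. Their covariances are at most $(1-3\epsilon)^{-1}I$, because $K_i\preceq\bar K_i$. Also $\sum_i|P_ia_i|^2\le C\epsilon^2\omega$. The variance is therefore at most $(1+C\epsilon)\omega$.

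Finally, $\|P_i\|^2\le C\bar{\mathcal I}_i(u,H)\le Ch\,\bar{\mathcal I}(u,H)\le Ch\omega/f$. If $\varphi$ depends only on its first argument, then $H=0$ and $a$ does not appear. ∎

### C.2 The Weights Remain Accurate

Since $h\ge1/n\ge1/B$, condition (2) implies $1/B\le h\le\epsilon^3$. The choices $t_0=B^2$ and $t_L\le B^{-4}$ then give
$$K_i(S)\preceq\epsilon K_i(t_0I),\qquad K_i(t_LI)\preceq\epsilon K_i. \tag{7}$$
We analyze round $0$ at $t=t_0$, rounds $1\le l\le L$ at $t=t_{l-1}$, and round $L+1$ at $t=0$.

Call the partition *good* if every batch meets the information condition of Lemma C.1 at its value of $t$, with
$$f=\frac{\epsilon}{3L}\ \ (l<L),\qquad f=\frac\epsilon3\ \ (l=L),\qquad f=1-4\epsilon\ \ (l=L+1).$$
We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $h$, whose mean has least eigenvalue $\lambda$. Its least eigenvalue is below $(1-\delta)\lambda$ with probability at most $De^{-\delta^2\lambda/(2h)}$.

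Apply this in an $\bar{\mathcal I}$-orthonormal basis, where $D\le B^4$ and $\lambda$ is at least $1-h$ times the batch probability. Take $\delta=1/2$ for $l\le L$ and $\delta=\epsilon$ for the last batch. By (2) with $c_0$ small, the partition is good with probability at least $1-B^{-43}$.

Set $t_{L+1}=0$ and $K_j^{(l)}=K_j(S+t_lI)$. Consider the property
$$\pm K_j(\hat S_l-S)\preceq\epsilon K_j^{(l)},\qquad\|X_j(\hat\alpha_l-\alpha)\|_{(K_j^{(l)})^{-1}}\le\epsilon\qquad\text{for all }j\le n. \tag{8}$$
Let $\Omega_l$ be the event that the partition is good and (8) holds in rounds $0,\dots,l$. Put $\Omega=\Omega_{L+1}$.

**Lemma C.2.** $\mathbb P(\Omega^c)\le B^{-42}$.

*Proof.* Let $l\ge1$. Condition on the partition and the earlier batches, and assume $\Omega_{l-1}$. The data in $J_l$ retain their original law. Lemma C.1 applies by (8), using also (7) in the last round.

For a task $j$ and a unit vector $o$, consider the functionals
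$$o^\top\bar K_j^{-1/2}X_ju\qquad\text{and}\qquad o^\top\bar K_j^{-1/2}K_j(H)\bar K_j^{-1/2}o .$$
Both have squares at most $2\bar{\mathcal I}_j\le2h\bar{\mathcal I}$. By Lemmas C.1 and A.1, each has absolute value at most $C(\sqrt{hs/f}+hs/f)$ at $(\hat\alpha_l-\alpha,Z)$, except with probability $4e^{-s}$. Take $s=C(r+\ln B)$ with a large constant. By (2) with $c_0$ small, this bound is at most $\epsilon/8$.

Every $K_j(H)$ is scalar on $(\operatorname{range}X_j)^\perp$. So it suffices to let $o$ range over the unit sphere of a fixed subspace of dimension at most $r$. A $1/4$-net of that sphere has at most $9^r$ points and determines both norms within a factor of two. Outside the corresponding failure events,
$$\|X_j(\hat\alpha_l-\alpha)\|_{\bar K_j^{-1}}\le\epsilon/4,\qquad\pm K_j(Z)\preceq(\epsilon/4)\bar K_j .$$
The remaining term satisfies $X_jaa^\top X_j^\top\preceq9\epsilon^2\bar K_j\preceq(\epsilon/4)\bar K_j$. Since $\bar K_j\preceq2K_j^{(l)}$, property (8) follows.

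In round $0$, (7) gives both the weight condition and the first half of (8). The second half follows as above. A union bound over rounds, tasks and nets adds at most $B^{-43}$ to the failure probability. ∎

### C.3 The Final Prediction

**Expansion.** Put $a=\hat\alpha_L-\alpha$, $u=\hat\alpha_{L+1}-\alpha$, and
$$H=\hat S_{L+1}-S=Z+\operatorname{diag}(aa^\top,0),\qquad\hat K=K_n(S+H).$$
On $\Omega$, identity (1) gives $\tilde Y-\mu=U+R_1+R_2$, where
$$U=\dot\mu(u,Z),\qquad R_1=(q^\top a)\,a^\top X_n^\top K_n^{-1}e,$$
$$R_2=g(H)^\top(\hat K^{-1}-K_n^{-1})e-g(H)^\top\hat K^{-1}X_nu .$$
The fits and the events $\Omega_l$ are independent of $e$.

Condition on the partition, batches $0,\dots,L$ and $e$, and assume $\Omega_L$. Lemma C.1 with $\varphi=\dot\mu$ shows that $U$ is a Gaussian quadratic with
$$\varsigma^2\le(1+C\epsilon)V,\qquad\|P\|\le C\sqrt{hV}. \tag{9}$$
Under this conditioning $R_1$ is fixed and $U$ is centred, so $\mathbb E[UR_1\mathbf 1_{\Omega_L}]=0$.

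Lemma C.1 for round $L$, together with (7), gives $\mathbb E[(q^\top a)^2\mathbf 1_{\Omega_{L-1}}]\le C\,x^\top Mx/\epsilon$. On $\Omega_L$ we have $\|X_na\|_{K_n^{-1}}\le3\epsilon$. Therefore
$$\mathbb E[R_1^2\mathbf 1_{\Omega_L}]\le C\epsilon. \tag{10}$$
On $\Omega$, property (8) bounds the average of $R_2^2$ over $e$ by $C\epsilon^2\|g(H)\|^2_{K_n^{-1}}$. Moreover, by Lemma C.1 and (10),
$$\mathbb E\big[\|g(H)\|^2_{K_n^{-1}}\mathbf 1_{\Omega_L}\big]=\mathbb E\big[(\dot\mu(0,Z)+R_1)^2\mathbf 1_{\Omega_L}\big]\le C .$$
Combining these estimates gives
$$\mathbb E[R_2^2\mathbf 1_\Omega]\le C\epsilon^2,\qquad\mathbb E[(\tilde Y-\mu)^2\mathbf 1_\Omega]\le1+C\epsilon. \tag{11}$$

**Clipping.** The assumptions on $B$ give $\|K_i\|\le B^3$, $|x|^2\le B^2\rho^2$ and $\|b\|_{K_n}^2\le x^\top\Sigma x\le B|x|^2$. Hence
$$D:=\mu-x^\top\bar\alpha=b^\top e-x^\top(\bar\alpha-\alpha)$$
is a centred Gaussian with variance at most $4B^3\rho^2\le B^5\rho^2$.

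Next we bound $\rho$. Since $G\preceq B\sum_iX_i^\top X_i\preceq B^3I$ and $q^\top G^{-1}q\le1$, we have $|q|^2\le B^3$. The identity $x=(I+X_n^\top X_n\Sigma/\sigma^2)q$ gives $|x|\le B^4|q|$, so $\|b\|_{K_n}^2\le B^{12}$. Using $x=q+X_n^\top b$ and $X_nG^{-1}X_n^\top\preceq K_n$,
$$\rho^2\le B\,x^\top G^{-1}x\le2B\big(1+\|b\|^2_{K_n}\big)\le B^{15}.$$

If $|D|\le B^{13}\rho$, clipping cannot increase the error, and the error is at most $2B^{13}\rho$. Otherwise the error is at most $2|D|$. By (11) and Lemma C.2,
$$\mathbb E\mathcal R(x)\le1+C\epsilon+4B^{26}\rho^2\,\mathbb P(\Omega^c)+\frac{4\,\mathbb ED^4}{B^{26}\rho^2}\le1+C\epsilon+\frac{16}B .$$
Since $1/B\le\epsilon$, this proves the bound in expectation.

**The bound in probability.** Put $t=\epsilon^{2/5}$. The events $\Omega^c$ and $\{|D|>B^{13}\rho\}$ have total probability at most $C\epsilon$. By (10) and (11), $\mathbb P(\Omega,\ |R_1+R_2|>t)\le C\epsilon/t^2$. Thus
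$$\mathbb P(\mathcal R(x)>y)\le\mathbb P(\Omega_L,\ |U|>\sqrt y-t)+C\epsilon^{1/5}.$$
Apply Lemma A.1 conditionally to the $1/t$-Lipschitz function $s\mapsto\min\{1,(|s|-\sqrt y+2t)_+/t\}$. By (9), the probability on the right is at most
$$\mathbb P\big((1+C\epsilon)\sqrt V|\chi|>\sqrt y-2t\big)+C\sqrt h/t .$$
Lemma A.2 bounds this by $\mathbb P(V\chi^2>y)+C\epsilon^{1/5}$, proving Theorem 4.2. ∎

## D Supplementary Statements

**Proof of Corollary 4.3.** Rotate the labels so that $X_i=\sqrt{m/d}\,[I\ \ 0]^\top$. All tasks have the same information, so $h=1/n$. Put $\Gamma=\frac md\Sigma+\sigma^2I$. Parametrize $H$ by $D=\Gamma^{-1/2}(\frac md\Delta+\delta I)\Gamma^{-1/2}$ and $\delta'=\delta/\sigma^2$. With $w=\sqrt{d/m}\,\Gamma^{1/2}q$, and dropping zero coordinates,
$$\mathcal I(0,H)=\tfrac n2\big(\|D\|_F^2+(m-d)\delta'^2\big),\qquad K_n^{-1/2}g(H)=(D-\delta'I)w,\qquad x^\top Mx=|w|^2/n .$$
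A Frobenius-orthonormal basis $(D_a)$ of the symmetric matrices satisfies $\sum_aD_a^2=\frac{d+1}2I$. Hence $x^\top Nx=\big(d+1+\frac2{m-d}\big)|w|^2/n$.

The bound on $n_\star$ follows from $\|S^{-1/2}HS^{-1/2}\|\le(1+1/\lambda)(\|D\|+|\delta'|)$. Finally, least squares on the target differs from $\mu$ by $\sqrt{d/m}\,q^\top e_{1:d}$, whose variance is $|w|^2$. ∎

**Proof of Corollary 4.4.** Let $\Delta_i$ be the principal submatrix of $\Delta$ on the coordinates measured by task $i$. After rotating the labels, $K_i(H)=\operatorname{diag}(2\Delta_i+\delta I_s,\delta I_s)$. Thus $\|K_i(H)\|_F^2$ is within absolute constant factors of $\|\Delta_i\|_F^2+s\delta^2$. The covering assumption gives
$$\sum_i\big(\|\Delta_i\|_F^2+s\delta^2\big)\ge k\big(\|\Delta\|_F^2+s\delta^2\big),\qquad\sum_iX_i^\top X_i\succeq2kI,$$
while $X_i^\top X_i\preceq2I$ for each $i$. The eigenvalues of $K_i(S+tI)$ lie between $\lambda_{\min}(S)+t$ and $3(\lambda_{\max}(S)+t)$, whose ratio is at most $3\kappa$. Substituting these bounds into the definitions of $h$ and $n_\star$ proves the claim. ∎
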